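# The second-mover advantage in the sandwich relaxation of moral hazard problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sandwich relaxation of Ke and Ryan lets the principal write her contract after learning which deviation the agent has in mind. We ask how much this second move can be worth. The principal is risk neutral, output is a continuous real signal with the monotone likelihood ratio property, and there is a minimum wage. The agent is strictly risk averse, with marginal utility $u'$ tending to zero.

If $1/u'$ is convex, as under constant absolute risk aversion or constant relative risk aversion of at least one, the worst case for deterring lower actions is exactly a factor of two. Halve the cost of effort and the utility promised to the agent in excess of the minimum-wage utility. Then one explicit contract deters all lower actions within any wage budget that the relaxation finds sufficient, and no milder reduction always works. Under constant relative risk aversion below one, no reduction always works. An integral test identifies the utilities with a finite factor.

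When the value of output is nondecreasing and covers the minimum wage, the same test decides whether some fixed reduction secures a fixed share of any positive relaxed value against all deviations. Without a reduction no positive share is guaranteed, even at the tight utility bound.

Key Words: Principal-agent, Moral hazard, Sandwich relaxation, Risk aversion

JEL Code: D82, D86

## 1 Introduction

A contract must discourage all alternate actions at once, and this is what makes moral hazard problems hard. Discouraging one given action is easy, since the best contract for that purpose is a monotone function of a likelihood ratio. Much of the literature therefore seeks conditions under which a few incentive constraints stand in for the rest.

The first-order approach keeps only the local constraint (Rogerson (1985), Jewitt (1988)). Azevedo and Wolff (2026) show that, under limited liability, it is valid in many common specifications when reservation utility is high. They also show that it fails in basic examples when reservation utility is low. Mirrlees (1999) and Araujo and Moreira (2001) respond to such failures by restoring "no-jump" constraints against distant actions.

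Ke and Ryan (2015, 2018) instead change the order of moves. In their *sandwich relaxation* the principal names a target action, the agent names an alternate action, and only then is the contract written. They note that this hands the principal a second-mover advantage. They argue that under the monotone likelihood ratio property (MLRP) the advantage vanishes at a suitable "tight" bound on the agent's utility.

We ask how large the advantage can be when MLRP is the only shape restriction on the technology. Throughout, the principal is risk neutral, wages are bounded below, and the agent is strictly risk averse with marginal utility tending to zero. Output is a continuous real signal.

As a ratio of profits, the advantage is unbounded for every such utility, even at the tight bound. A different yardstick gives a sharp finite answer. Let $G(u)$ be the least factor by which the effort cost and the utility bound must be divided so that a principal who moves first can always deter all lower actions on the sandwich's wage budget. Utility is measured from that of the minimum wage. Theorem 1 establishes the following.

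- $G(u)\ge2$ for every utility.
- $G(u)=2$ whenever $1/u'$ is convex.
- $G(u)$ is finite exactly when an explicit integral converges. It is infinite under constant relative risk aversion (CRRA) below one.

Within the CRRA family the factor thus drops from infinity to two at logarithmic utility. The contract that attains it depends only on $u$, the budget, and the percentile of output under the target action. Knowing the cost function and the distributions under other actions does not improve the worst case.

Theorem 2 treats the whole problem, in which the agent may also deviate upward. Suppose $G(u)$ is finite and the value of output is nondecreasing and covers the minimum wage. Scaling the effort cost and reservation utility by $\varepsilon(1-\varepsilon)/(2G(u))$ then secures a share $1-\varepsilon$ of any positive sandwich value. Scaling them by any number in $(1/G(u),1]$ guarantees no positive share.

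The arguments rest on writing each lower action as a lottery over truncations of the target distribution. One schedule matches the best tailored contract against all truncations simultaneously. The main work is to bound its cost and to show that no contract does better in the worst case.

Section 2 sets out the model and related work. Section 3 constructs the contract and determines the factor. Section 4 treats the principal's value. The worst-case problems are built in Appendix A.

## 2 Model and existing approaches

### 2.1 Principal-agent model

The agent chooses $a\in\mathbb A=[\underline a,\overline a]$ at cost $c(a)$. Money is measured net of the minimum wage, so a contract is a measurable function $w\ge0$ of output. We maintain three assumptions.

**(A1)** Output $X$ lies in an open interval of $\mathbb R$. It has distribution function $F(x,a)$ and a density $f(x,a)>0$ that is continuous in $a$. For $\hat a<a$, the ratio $f(x,a)/f(x,\hat a)$ is nondecreasing in $x$ (MLRP). The cost $c$ is continuous and nonnegative.

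**(A2)** The utility $u$ is continuous on $[0,\infty)$ with $u(0)=0$. On $(0,\infty)$ it is twice continuously differentiable, with $u'>0$, $u''<0$ and $u'(\infty)=0$.

**(A3)** The value of output $\pi$ is nonnegative and nondecreasing, and $R(a)=E_a\pi$ is finite.

For $\theta>0$ put $U_\theta(w,a)=E_au(w)-\theta c(a)$, and write $U=U_1$. Consider

$$\sup_{w,a}\big\{R(a)-E_aw:\ U_\theta(w,a)\ge\theta\underline U,\ \ U_\theta(w,a)\ge U_\theta(w,\hat a)\text{ for all }\hat a\big\}.\tag{P$_\theta$}$$

The original problem (P) is the case $\theta=1$. Problem (P$_\theta$) is the same as (P) with $u$ replaced by $u/\theta$. For $b\ge\underline U$ the sandwich problem is

$$\sup_a\ \inf_{\hat a}\ \sup_w\big\{R(a)-E_aw:\ U(w,a)\ge b,\ \ U(w,a)\ge U(w,\hat a)\big\}.\tag{SAND$|b$}$$

**Terminology and notation**

We write $\operatorname{val}(\cdot)$ for optimal values. Following Ke and Ryan, a bound $b^*$ is *tight at optimality* if it is the agent's largest utility over the optimal solutions of (P).

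A budget $W>0$ *supports* $(a,b)$ if for each $\hat a$ there is a contract $w$ with
$$E_aw\le W,\qquad U(w,a)\ge b,\qquad U(w,a)\ge U(w,\hat a).$$
We say that such a contract is *tailored* to $\hat a$. Then

$$\operatorname{val}(\mathrm{SAND}|b)=\sup\{R(a)-W:\ W\text{ supports }(a,b)\}.\tag{1}$$

As in Grossman and Hart (1983), we describe a contract by its utility schedule $v=u(w)$. Let $k=u^{-1}$, with $k=+\infty$ on $[\sup u,\infty)$. This function is convex and nondecreasing, $k(0)=0$, and $k(z)/z\to\infty$.

### 2.2 Existing approaches

An informal example shows why the order of moves matters.

**Example 1.** Let $u(w)=1-e^{-w}$ and let the budget be large, so that utility can range over almost all of $[0,1]$. Divide output into a rare low band, a middle band and a rare high band, with utilities $v_L,v_M,v_H$.

Suppose one deviation shows up mainly as fewer high outputs and another mainly as more low outputs. The incentives against them are roughly proportional to $v_H-v_M$ and $v_M-v_L$. Tailored contracts can bring either difference close to $1$. A single contract cannot make both exceed $1/2$. ◀

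The closest earlier comparison is due to Dütting, Feldman, Peretz and Samuelson (2024). Their principal offers an ambiguity-averse agent a set of contracts, and can use a different member against each deviation. With risk neutrality, $n$ actions and positive rewards, they find a worst-case profit ratio of $n-1$. They also exhibit a strict gain under MLRP. Our agent is risk averse, and our bounds do not depend on the number of actions.

Under risk neutrality and MLRP, the highest of finitely many actions is best implemented by paying only for the highest outcome (Dütting, Roughgarden and Talgam-Cohen (2019)). The conflict in Example 1 is then absent. Saig, Einav and Talgam-Cohen (2024) study contracts that use only a bound on effort costs. Their approximation ratio is the ratio of the largest to the smallest cost saving, which is infinite for a continuum of actions.

Three tools are borrowed. Comparing with a benchmark after rescaling a primitive is the resource augmentation method (see Roughgarden and Tardos (2002)). Lemma 1 is the classical weak majorization inequality (Marshall and Olkin (1979)). Integral tests like the one in Theorem 1(iii) go back to Lorentz's (1961) comparison of Orlicz and Marcinkiewicz spaces. We prove the versions that we need.

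## 3 The percentile contract

Call $\theta>0$ *safe* for $u$ if the following holds in every problem with utility $u$. Whenever $W$ supports $(a,b)$, there is a single contract $w$ with

$$E_aw\le W,\qquad U_\theta(w,a)\ge\theta b,\qquad U_\theta(w,a)\ge U_\theta(w,\hat a)\ \text{ for all }\hat a\le a.\tag{2}$$

Set $G(u)=\inf\{1/\theta:\theta\text{ is safe}\}$, with $G(u)=\infty$ if no $\theta$ is safe.

For $a=\overline a$, condition (2) is full incentive compatibility. For other targets one cannot also demand that higher actions be deterred. If $f$ is affine in $a$ and $c$ is strictly concave, no interior action is implementable for any $\theta$. Section 4 deals with higher actions by allowing the agent to take them.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) $G(u)\ge2$.*

*(ii) If $1/u'$ is convex, then $1/2$ is safe, and so $G(u)=2$.*

*(iii) Define*
$$I(\theta)=\int_0^\infty k\big(\theta\,[u(y)-yu'(y)]\big)\,\frac{dy}{y^2}.$$
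*If $\theta$ is safe then $I(\theta)\le1$. If $I(\theta)\le1$ then $\theta/2$ is safe. In particular, $G(u)$ is finite if and only if $I(\theta)<\infty$ for some $\theta>0$.*

*(iv) Let $u'(w)=(w_0+w)^{-\gamma}$ with $\gamma>0$, where $w_0\ge 0$ and $w_0>0$ if $\gamma\ge1$. Then $G(u)=2$ for $\gamma\ge1$ and $G(u)=\infty$ for $\gamma<1$.*

The proof requires some preparation. We start with a tool for comparing wage bills.

**Lemma 1.** *Let $g,h\ge0$ be integrable on $(0,\tau)$, with $g$ nonincreasing and $\int_0^tg\le\int_0^th$ for all $t\le\tau$. Then $\int_0^\tau k(g)\le\int_0^\tau k(h)$.*

*Proof.* Given $z\ge0$, let $t$ be the measure of $\{g>z\}$. Then
$$\int_0^\tau(g-z)_+=\int_0^t(g-z)\le\int_0^t(h-z)\le\int_0^\tau(h-z)_+.$$
The function $k$ is a nonnegative mixture of the functions $(\cdot-z)_+$. □

Fix a target $a$ and let $T=1-F(X,a)$ be the rank of output, counted from the top. Under $a$ it is uniform on $(0,1)$. We regard contracts and $\pi$ as functions of the rank. For integrable $v\ge0$ and $s\in[0,1)$, put $V(s)=\int_0^sv$ and

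$$D_v(s)=V(1)-\frac1{1-s}\int_s^1v=\frac{V(s)-sV(1)}{1-s}\ \le\ V(s).\tag{3}$$

This is the utility that the agent loses if the best fraction $s$ of outputs is removed.

Define also
$$\psi_W(s)=s\,u(W/s),\qquad \psi_W(0)=0 .$$
We have $\psi_W'(s)=N(W/s)$, where $N(y)=u(y)-yu'(y)$ is positive and increasing. Hence $\psi_W$ is increasing and concave. It is continuous at $0$ because $u'(\infty)=0$. By Jensen's inequality,

$$\int_0^1k(v)\le W\quad\Longrightarrow\quad V(s)\le\psi_W(s)\ \text{ for all }s\in[0,1].\tag{4}$$

**Lemma 2.** *For each $\hat a\le a$ there is a probability measure $\mu$ on $[0,1)$ such that*
$$E_av-E_{\hat a}v=\int D_v\,d\mu\quad\text{for all integrable }v\ge0.\tag{5}$$
*If $W$ supports $(a,b)$, then*
$$c(a)-c(\hat a)\le\int\psi_W\,d\mu,\qquad b+c(a)\le u(W).\tag{6}$$

*Proof.* By MLRP, the density $\ell$ of $T$ under $\hat a$ is nondecreasing. Let $\mu(ds)=(1-s)\,d\ell(s)$, with an atom $\ell(0+)$ at zero. Then $\ell(t)=\int_{[0,t]}(1-s)^{-1}\mu(ds)$ almost everywhere. Tonelli's theorem shows that $\mu$ has mass one and gives (5). For (6), apply (3), (4) and (5) to a contract tailored to $\hat a$. □

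The bound $D_v(s)\le\psi_W(s)$ is attained by spending the whole budget on ranks below $s$. We now build one schedule that attains it for every $s$.

Let $\psi$ be continuous, nondecreasing and concave on $[0,1]$, with $\psi(0)=0$. Set

$$v_\psi(t)=(1-t)\psi'(t)+\psi(1)-\psi(t)=\int_t^1\big[\psi'(t)+\psi'(s)\big]\,ds.\tag{7}$$

This schedule is nonincreasing in $t$, so it is nondecreasing in output. Direct calculation gives

$$(1-t)\psi'(t)\le v_\psi(t)\le2\psi'(t),\qquad\int_0^tv_\psi=(1-t)\psi(t)+t\psi(1),\qquad D_{v_\psi}=\psi.\tag{8}$$

Write $v_W$ for $v_{\psi_W}$. The *percentile contract* pays $k(\theta v_W(T))$. Its wage bill is
$$C(\theta,W)=\int_0^1k(\theta v_W(t))\,dt.$$

The next lemma says that when this contract is over budget, there are problems in which every contract fails.

**Lemma 3.** *Suppose $C(\theta,W)>W$. Then there are $R_0>W$ and $b_0>0$ with the following property. For every $\eta>0$ there is a problem satisfying (A1)–(A3), with $\mathbb A=[0,1]$, $c(0)=\underline U=0$, $c'>0$, $R(1)=R_0$, and $f$ and $c$ analytic in the action, such that:*

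*(a) $W$ supports $(1,b_0)$.*

*(b) If $\theta'\ge\theta$, $E_aw\le R_0$, and $U_{\theta'}(w,a)\ge U_{\theta'}(w,\hat a)$ for all $\hat a\le a$, then $R(a)\le\eta$.*

*(c) Problem (P) has a bound that is tight at optimality.*

The proof is in the appendix. It uses a technology in which different amounts of shirking affect different ranks, on widely separated scales.

**Proposition 1.** *A number $\theta>0$ is safe if and only if $C(\theta,W)\le W$ for all $W>0$. In that case the percentile contract satisfies (2).*

*Proof.* Let $v=\theta v_W$. By (5), (6) and (8), for every $\hat a\le a$,
$$E_av-E_{\hat a}v=\theta\int\psi_W\,d\mu\ge\theta\,[c(a)-c(\hat a)].$$
Also $E_av=\theta u(W)\ge\theta\,[b+c(a)]$. This proves sufficiency.

If $C(\theta,W)>W$ for some $W$, apply Lemma 3 with $\eta<R_0$. The budget $W$ supports $(1,b_0)$, yet by part (b) no contract satisfies (2) at $a=1$. □

The bill $C(\theta,W)$ is nondecreasing and left-continuous in $\theta$. The safe numbers therefore form the interval $(0,1/G(u)]$.

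It remains to bound the wage bill. The following inequality is the only place where convexity of $1/u'$ is needed.

**Lemma 4.** *Let $1/u'$ be convex. Write $\psi=\psi_W$, $h(t)=u(W/t)$ and $p(t)=u'(W/t)$. For $s\in(0,1]$ and $0\le z\le h(s)$,*
$$\int_0^sk\Big(\frac{\psi'(t)+z}2\Big)dt\ \le\ s\,k\Big(\frac{\psi'(s)+z}2\Big)+Wp(s)\,k'\Big(\frac{h(s)+z}2\Big).\tag{9}$$
*For $z=\psi'(s)$, the right side is at most $W$.*

*Proof.* The function $L=\log k'$ has derivative $(1/u')'\circ k$, so it is convex. The function $p$ is increasing with $p(0+)=0$. We also have
$$k'(h(t))=\frac1{p(t)},\qquad\psi'(t)=h(t)-\frac{Wp(t)}t,\qquad-t\psi''(t)=Wp'(t).$$

For a nonincreasing $C^1$ function $\varphi$ on $(0,s]$, Tonelli's theorem gives $\int_0^s\varphi=s\varphi(s)-\int_0^st\varphi'(t)\,dt$. So the left side of (9) equals

$$s\,k\Big(\frac{\psi'(s)+z}2\Big)+\frac W2\int_0^sk'\Big(\frac{\psi'(t)+z}2\Big)p'(t)\,dt.\tag{10}$$

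Put $M=(h(s)+z)/2\le h(s)$ and $d=h(t)-h(s)\ge0$. The argument of $k'$ in (10) is at most $M+d/2$. Convexity of $L$ gives
$$L(M+d/2)-L(M)\le L(h(s)+d/2)-L(h(s))\le\tfrac12\big[L(h(t))-L(h(s))\big].$$
The factor $k'(\cdot)$ in (10) is therefore at most $k'(M)\sqrt{p(s)/p(t)}$. Since $\int_0^sp'/\sqrt p=2\sqrt{p(s)}$, inequality (9) follows.

Now take $z=\psi'(s)$. The function $k'=e^L$ is convex, so its value at the midpoint $M$ is at most its average over $[z,h(s)]$:
$$k'(M)\le\frac{k(h(s))-k(z)}{h(s)-z}=\frac{W-s\,k(z)}{Wp(s)}.$$
Substituting this into (9) gives the bound $W$. □

*Proof of Theorem 1.* (i) Suppose $\theta>1/2$ is safe. By Proposition 1, (4) and (8),
$$\theta\,[(1-t)u(W/t)+u(W)]\le u(W/t)\quad\text{for all }W>0,\ t\in(0,1).$$
Fix $t_0\in(0,1)$ with $\lambda=\theta(2-t_0)>1$. Since $u(W/t_0)\ge u(W)$, we get $u(W/t_0)\ge\lambda u(W)$ for all $W$.

Choose $n$ with $\theta\lambda^n\ge2$. Iterating gives $\theta u(y)/2\ge u(t_0^ny)$ for all $y>0$. For $t\le1/2$, Jensen's inequality and (8) now yield
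$$\int_0^tk(\theta v_W)\ge t\,k\big(\theta u(W/t)/2\big)\ge t_0^nW.$$
The left side tends to zero with $t$, because $C(\theta,W)$ is finite. This is a contradiction.

(ii) By (7), $v_W(t)/2$ is the average over $s\in(0,1)$ of $\mathbf 1\{s>t\}\,[\psi_W'(t)+\psi_W'(s)]/2$. Jensen's inequality, $k(0)=0$ and Lemma 4 give
$$C(\tfrac12,W)\le\int_0^1\!\!\int_0^sk\Big(\frac{\psi_W'(t)+\psi_W'(s)}2\Big)dt\,ds\le W.$$

(iii) The substitution $y=W/t$ gives
$$\int_0^1k(\theta\psi_W')\le W\,I(\theta).\tag{11}$$
By (8), $C(\theta/2,W)\le WI(\theta)$. So $I(\theta)\le1$ makes $\theta/2$ safe.

The same substitution and the lower bound in (8) give
$$\frac{C(\theta,W)}W\ge\int_W^\infty k\big(\theta(1-W/y)N(y)\big)\frac{dy}{y^2}.$$
The right side increases to $I(\theta)$ as $W\downarrow0$. So a safe $\theta$ has $I(\theta)\le1$. The last assertion follows because $I(\rho\theta)\le\rho I(\theta)$ for $\rho\in(0,1)$.

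(iv) For $\gamma\ge1$ the function $1/u'$ is convex. For $\gamma<1$ we have $k(\theta N(y))/y\to(\theta\gamma)^{1/(1-\gamma)}$ as $y\to\infty$, so $I(\theta)=\infty$ for all $\theta>0$. □

**Example 2** (Example 1 continued). For $u(w)=1-e^{-w}$ we have $v_W(t)/2\to1-t$ as $W\to\infty$. In the limit, the agent's utility is simply the percentile of his output. The factor of two then becomes a familiar fact about concave ROC curves: the area between the curve and the diagonal is at least half their largest vertical distance.

The contract is explicit at finite budgets too. For $u(w)=\log(1+w)$ and $\theta=1/2$, it is
$$1+w(t)=(1+W)^{1/2}\Big(1+\frac Wt\Big)^{1/2-t}\exp\Big(-\frac{(1-t)W}{2(t+W)}\Big).\qquad◀$$

One may prefer to leave the utility bound unscaled. Doubling the budget is then enough, as we show in the appendix.

**Proposition 2.** *Let $1/u'$ be convex and let $W$ support $(a,b)$. There is a contract with $E_aw\le2W$, $U(w,a)\ge b$, and $U_{1/2}(w,a)\ge U_{1/2}(w,\hat a)$ for all $\hat a\le a$.*

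## 4 The repair procedure

The percentile contract can pay heavily for rare outputs. An action above the target may make those outputs common and leave the principal with a loss. We remove this danger by tying pay at each rank to the revenue earned at that rank or better.

**Theorem 2.** *Assume (A1)–(A3) and write $G=G(u)$.*

*(i) Let $G<\infty$, $\varepsilon\in(0,1)$ and $0<\theta\le\varepsilon(1-\varepsilon)/(2G)$. In every problem, and for every $b\ge\underline U$ with $\operatorname{val}(\mathrm{SAND}|b)>0$,*
$$\operatorname{val}(\mathrm P_\theta)\ge(1-\varepsilon)\operatorname{val}(\mathrm{SAND}|b).$$

*(ii) Let $1/G<\theta\le1$ and $\varepsilon>0$. There is a problem with utility $u$, and a bound $b^*$ tight at optimality for (P), such that $\operatorname{val}(\mathrm{SAND}|b^*)>0$ and*
$$\operatorname{val}(\mathrm P_\theta)\le\varepsilon\operatorname{val}(\mathrm{SAND}|b^*).$$

Since $G\ge2$, part (ii) always applies with $\theta=1$. The equality $\operatorname{val}(\mathrm P)=\operatorname{val}(\mathrm{SAND}|b^*)$ in Theorem 1 of Ke and Ryan (2015) therefore does not follow from MLRP. This remark concerns the manuscript of April 2015. We have not checked our problems against the assumptions of the published version.

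Part (i) comes from the following construction.

THE REPAIR PROCEDURE

(Step 1) WRITE THE CONTRACT: Take $a$ and $W<R(a)$ such that $W$ supports $(a,b)$. With ranks computed under $a$, set
$$\Pi(t)=\int_0^t\pi,\qquad\chi(t)=t\,u\big(\Pi(t)/t\big),\qquad v=\frac{\varepsilon}{2G}\,v_\chi,\qquad w=k(v).$$

(Step 2) LET THE AGENT CHOOSE: Recommend any maximizer $\hat a$ of $U_\theta(w,\cdot)$.

### 4.1 Analysis of Step 1

The function $\Pi$ is concave and nondecreasing. The map $(t,y)\mapsto tu(y/t)$ is concave and nondecreasing in each argument. Hence $\chi$ is concave and nondecreasing. Also $\chi\le\psi_{R(a)}$, so $\chi(0+)=0$ and (7) applies.

**Lemma 5.** *The contract of Step 1 satisfies $E_{\hat a}w\le\varepsilon R(\hat a)$ for $\hat a\ge a$, and $E_{\hat a}w\le\varepsilon R(a)$ for $\hat a\le a$. The function $U_\theta(w,\cdot)$ has a maximizer, and its maximum is at least $\theta b$.*

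*Proof.* Fix $\tau\in(0,1]$. By (8), $v\le\varepsilon\chi'/G$. For $t\le\tau$ we have $\chi(t)\le\psi_{\Pi(\tau)}(t)$. Since $1/G$ is safe, $I(1/G)\le1$. Convexity of $k$, Lemma 1 and (11) therefore give

$$\int_0^\tau w\le\varepsilon\int_0^\tau k(\chi'/G)\le\varepsilon\int_0^\tau k\big(\psi_{\Pi(\tau)}'/G\big)\le\varepsilon\,\Pi(\tau).\tag{12}$$

Under $\hat a\ge a$ the density of $T$ is nonincreasing. It is thus a nonnegative mixture of indicators of intervals $(0,\tau)$, and (12) yields $E_{\hat a}w\le\varepsilon R(\hat a)$. For $\hat a\le a$, monotonicity of $w$ in output gives $E_{\hat a}w\le E_aw\le\varepsilon R(a)$.

In particular $E_{\overline a}v$ is finite. By stochastic dominance, $E_{\hat a}(v-n)_+\le E_{\overline a}(v-n)_+\to0$ uniformly in $\hat a$. By Scheffé's lemma, $E_{\hat a}\min\{v,n\}$ is continuous in $\hat a$. Hence $U_\theta(w,\cdot)$ is continuous and has a maximizer. Finally, by (8) and (6),
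$$U_\theta(w,a)=\frac\varepsilon{2G}\,u(R(a))-\theta c(a)\ge\theta\,[u(W)-c(a)]\ge\theta b.\qquad\square$$

### 4.2 Analysis of Step 2

The agent may still choose a lower action, but only one that destroys little revenue.

**Lemma 6.** *If $\hat a<a$ and $U_\theta(w,\hat a)\ge U_\theta(w,a)$, then $R(\hat a)\ge R(a)-(1-\varepsilon)W$.*

*Proof.* Let $\mu$ be the measure of Lemma 2, and put $Q=(1-\varepsilon)W$. By (5), (8) and (6),
$$\frac\varepsilon{2G}\int\chi\,d\mu=E_av-E_{\hat a}v\le\theta\,[c(a)-c(\hat a)]\le\theta\int\psi_W\,d\mu .$$
Concavity of $u$ gives $(1-\varepsilon)\psi_W\le\psi_Q$. Hence $\int\chi\,d\mu\le\int\psi_Q\,d\mu$.

Let $q(s)=u'(\Pi(s)/s)$ for $s>0$, and let $q(0)=0$. The tangent inequality for $u$ gives $\psi_Q\le\chi+q\cdot(Q-\Pi)$. The function $q$ is bounded and nondecreasing, while $Q-\Pi$ is bounded and nonincreasing. By Chebyshev's integral inequality,
$$0\le\int q\,(Q-\Pi)\,d\mu\le\int q\,d\mu\cdot\int(Q-\Pi)\,d\mu .$$
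If $\int q\,d\mu>0$, it follows that $\int\Pi\,d\mu\le Q$. Otherwise $\mu$ is concentrated at zero and the same bound holds. Applying (5) and (3) to $\pi$ gives $R(a)-R(\hat a)\le\int\Pi\,d\mu\le Q$. □

*Proof of Theorem 2.* (i) By Lemma 5, the pair $(w,\hat a)$ from the procedure is feasible for (P$_\theta$). If $\hat a\ge a$, the principal earns at least $(1-\varepsilon)R(\hat a)\ge(1-\varepsilon)R(a)$. If $\hat a<a$, Lemmas 5 and 6 show that she earns at least
$$R(a)-(1-\varepsilon)W-\varepsilon R(a)=(1-\varepsilon)\,[R(a)-W].$$
Now take the supremum in (1).

(ii) The number $\theta$ is not safe, so $C(\theta,W)>W$ for some $W$. Apply Lemma 3 with $\eta$ so small that $u(\eta)\le b_0$ and $\eta\le\varepsilon(R_0-W)$.

Take any pair that is feasible for (P$_\theta$) or for (P) and has nonnegative profit. It satisfies $E_aw\le R(a)\le R_0$, so part (b) of the lemma gives $E_aw\le R(a)\le\eta$. Thus $\operatorname{val}(\mathrm P_\theta)\le\eta$.

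The zero contract with $a=0$ is feasible for (P), so optimal pairs have nonnegative profit. They give the agent at most $u(\eta)$, and hence $b^*\le b_0$. By part (a) of the lemma and (1), $\operatorname{val}(\mathrm{SAND}|b^*)\ge R_0-W$. □

## 5 Conclusion

With a risk-neutral principal, a real signal and a minimum wage, MLRP does not make the sandwich relaxation exact. It does reduce the worst case over all technologies to the wage bill of one explicit contract. For lower actions the resulting factor is two when $1/u'$ is convex, and infinite for CRRA below one.

One gap remains for the principal's value. When $G(u)=2$, Theorem 2 secures half of any positive sandwich value at $\theta=1/16$, and it rules out a guaranteed positive share for $\theta\in(1/2,1]$. We do not know the worst-case share for $\theta\in(1/16,1/2]$.

## A Appendix: Remaining proofs

### A.1 Proof of Lemma 3

By monotone convergence, we can choose $\rho\in(0,1)$ and $R_0$ with
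$$W<R_0<C(\rho\theta,W).$$
Put $b_0=(1-\rho)u(W)/2$, and let $s_1,s_2,\dots$ enumerate the rationals in $(0,1)$. We build one problem for each $n\ge2$ and show that it has the required properties when $n$ is large.

**The technology.** Let $\delta=1/n$, and choose $r\in(0,1)$ with
$$\sqrt r+\psi_{R_0}(r)\le\delta^{n^2+1}.\tag{13}$$
Output lies in $(0,1)$. Write $t=1-x$ and $T=1-X$, and let $\sigma=1-a$ be the amount of shirking. Superscripts on $E$ and $\Pr$ refer to $\sigma$.

The density of $T$ is $\varphi_\sigma=e^{-g_\sigma}/Z_\sigma$, where $Z_\sigma$ is the normalizing constant and
$$g_\sigma(t)=\frac\sigma r\,\mathbf 1\{t<r\}+\sum_{j=1}^n\delta^{1+(n-j)^2}\sigma^j\,\mathbf 1\{t<s_j\}.$$
The density $\varphi_0$ is uniform. Every coefficient increases in $\sigma$, so MLRP holds. Moreover,

$$0\le g_\sigma(t)\le2\delta\sigma\ \text{ for }t\ge r,\qquad(1-r)e^{-2\delta\sigma}\le Z_\sigma\le1.\tag{14}$$

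Set $\pi=(R_0/r)\mathbf 1\{t<r\}$, so that $R(1)=R_0$.

**The cost.** Define
$$d_j(\sigma)=u(W/s_j)\big[s_j-{\Pr}^\sigma(T<s_j)\big],\qquad\Delta(\sigma)=\rho\Big(\frac1n\sum_{j=1}^nd_j(\sigma)^n\Big)^{1/n},$$
and let $c(a)=\Delta(1)-\Delta(1-a)$.

Each $d_j$ is analytic and vanishes at zero. Its derivative is a positive multiple of the covariance of $\mathbf 1\{T<s_j\}$ and $\partial_\sigma g_\sigma(T)$, which is positive. So $d_j(\sigma)/\sigma$ is analytic and positive on $[0,1]$. It follows that $c$ is analytic with $c'>0$.

By (14), $\varphi_\sigma\ge1-2\delta\sigma$ on $[r,1)$. Hence $s_j-\Pr^\sigma(T<s_j)\le2\delta\sigma s_j+\min\{r,s_j\}$, which gives

$$\Delta(\sigma)\le\rho\max_jd_j(\sigma)\le2\delta\sigma\,u(W)+\psi_W(r).\tag{15}$$

**Part (a).** Given $\sigma$, take $j$ maximizing $d_j(\sigma)$ and use the schedule
$$\rho\,u(W/s_j)\mathbf 1\{t<s_j\}+(1-\rho)u(W).$$
Its wage bill at $a=1$ is at most $W$, by convexity of $k$. Shirking by $\sigma$ loses wage utility $\rho d_j(\sigma)$ and saves effort cost $\Delta(\sigma)\le\rho d_j(\sigma)$. The agent's utility at $a=1$ is at least $(1-\rho)u(W)-\Delta(1)$. By (15), this exceeds $b_0$ for large $n$.

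**Part (b).** If $\sigma>\sqrt r$ and $n$ is large, then $R(1-\sigma)\le2R_0e^{-1/\sqrt r}\le\eta$. It therefore suffices to exclude $\sigma\le\sqrt r$.

Suppose that for infinitely many $n$ some schedule $v_n$ and some $\sigma\le\sqrt r$ satisfy the hypotheses of (b). Let $\tilde v_n=v_n\mathbf 1\{t\ge r\}$. By (14), $\varphi_\sigma=1+O(\sqrt r)$ uniformly on $[r,1)$. Hence

$$\int_0^1k(\tilde v_n)\le R_0+o(1).\tag{16}$$

In particular $\int\tilde v_n$ is bounded. Since $\Pr^\sigma(T<r)\le r$, Jensen's inequality also gives

$$E^\sigma(v_n-\tilde v_n)\le\psi_{R_0}(r).\tag{17}$$

Fix $i$ and let $n\to\infty$. Put
$$\sigma_i=\delta^{2(n-i)}>\sqrt r,\qquad\beta=\delta^{1+n^2-i^2}.$$
By (13) and (15), the quantities $\sqrt r$, $\psi_{R_0}(r)$ and $\Delta(\sigma)$ are all $o(\beta)$.

The coefficient of $\mathbf 1\{t<s_j\}$ in $g_{\sigma_i}$ is $\beta\delta^{(j-i)^2}$. The terms with $j\ne i$ thus sum to $O(\beta\delta)$. Consequently, uniformly on $[r,1)$,
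$$\varphi_{\sigma_i}(t)=1-\beta\big(\mathbf 1\{t<s_i\}-s_i\big)+o(\beta),\qquad\varphi_\sigma(t)=1+o(\beta).$$
This also yields
$$\Delta(\sigma_i)\ge\rho\,n^{-1/n}d_i(\sigma_i)=\rho\beta\,(1-s_i)\psi_W(s_i)+o(\beta).$$

The no-jump constraint against $\sigma_i$ implies $E^\sigma v_n-E^{\sigma_i}v_n\ge\theta\,[\Delta(\sigma_i)-\Delta(\sigma)]$. Replace $v_n$ by $\tilde v_n$, using (17) and $v_n\ge\tilde v_n$, and divide by $\beta$. We obtain

$$\int_0^1\tilde v_n(t)\big(\mathbf 1\{t<s_i\}-s_i\big)\,dt\ge\rho\theta(1-s_i)\psi_W(s_i)-o(1).\tag{18}$$

Because $k(z)/z\to\infty$, the bound (16) makes the $\tilde v_n$ uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$ to some $v\ge0$. The functional $\int k(\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous, and $\int k(v)\le R_0$.

By (18), $D_v(s)\ge\rho\theta\psi_W(s)$ for rational $s$, and hence for all $s\in(0,1)$. Since $V(1)\ge D_v(s)$, letting $s\to1$ gives $V(1)\ge\rho\theta\psi_W(1)$. Therefore
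$$V(s)=(1-s)D_v(s)+sV(1)\ge\rho\theta\,\big[(1-s)\psi_W(s)+s\psi_W(1)\big]=\int_0^s\rho\theta\,v_W.$$
Lemma 1 now gives $\int k(v)\ge C(\rho\theta,W)>R_0$, a contradiction.

**Part (c).** Fix $n$. The densities $\varphi_\sigma$ are bounded above and away from zero, and they are continuous in $\sigma$ in the supremum norm. Consider the feasible pairs $(v,\sigma)$ of (P) with nonnegative profit. This set contains the zero contract with $a=0$, and $\int k(v)$ is bounded on it.

Every sequence in the set therefore has a subsequence along which $\sigma$ converges and $v$ converges weakly in $L^1$. Along that subsequence, the agent's utilities at the recommended action and at each fixed action converge, and the wage bill is lower semicontinuous. So the set of optimal pairs is nonempty and sequentially compact, and the agent's utility attains a maximum on it. □

### A.2 Proof of Proposition 2

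Write $\psi=\psi_W$ and $m=\max\{0,b+c(a)\}$. By (6), $m\le u(W)$. Every tailored schedule has $V(1)\ge m$. By (3) and (4), it satisfies
$$(1-s)D_v(s)\le\Gamma(s):=\min\{\psi(s)-sm,\ (1-s)\psi(s)\}.$$
By (5), $c(a)-c(\hat a)\le\int\Gamma(s)(1-s)^{-1}\mu(ds)$ for each $\hat a\le a$.

The function $\Gamma$ is concave, being a minimum of two concave functions. It vanishes at $0$ and $1$, and $\Gamma(s)\le(1-s)u(W)$. Hence $\Gamma'\ge-u(W)$. The schedule
$$v^*=\tfrac12\big[m+u(W)+\Gamma'\big]$$
is therefore nonnegative and nonincreasing.

Its mean is $(m+u(W))/2\ge m$, which gives the utility bound. It satisfies $(1-s)D_{v^*}(s)=\Gamma(s)/2$, so by (5) it deters every lower action at cost $c/2$.

Finally, $\int_0^sv^*\le[s\,u(W)+\psi(s)]/2$. Apply Lemma 1, and then (9) with $s=1$ and $z=u(W)$:
$$\int_0^1k(v^*)\le\int_0^1k\Big(\frac{\psi'+u(W)}2\Big)\le k(u(W))+Wu'(W)\,k'(u(W))=2W.\qquad\square$$
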